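# On the sparsest exact spanning-tree MINLP formulation of the Euclidean Steiner tree problem in n-space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex MINLP formulation of Maculan, Michelon and Xavier for the Euclidean Steiner tree problem selects a tree from a fixed graph with $p$ terminals, $p-2$ Steiner vertices and $\Theta(p^2)$ edges. Each edge costs a 0/1 variable and a nonconvex term. We ask how few edges suffice when any spanning tree may be selected and the graph is fixed before the terminals are seen. In every dimension $n\ge2$, the answer is $\Theta(p^{3/2}\sqrt{\log p})$, which exceeds the counting bound. Extra Steiner vertices do not change this order while their total is at most $(3/2-\varepsilon)p$. With $\sigma p$ Steiner vertices, we determine the exponent of $p$ for every fixed $\sigma\ge1$ except the jump points $3/2,5/3,7/4,\dots$. It descends a staircase $3/2,7/5,11/8,\dots$ to $4/3$ at $\sigma=2$, and it equals $(\sigma+2)/(\sigma+1)$ from there on.

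## 1 Introduction

In the Euclidean Steiner tree problem (ESTP), we are given *terminals* $a^1,\dots,a^p\in\mathbb R^n$ and seek a shortest tree connecting them. The tree may branch at additional *Steiner points*. An optimal tree is a *Steiner minimal tree (SMT)*, and we write $\operatorname{smt}(a)$ for its length.

A *full Steiner topology* is a tree with leaves labeled $1,\dots,p$ and with $p-2$ unlabeled nodes of degree 3. Every SMT is a drawing of such a topology, possibly with edges of length zero (see [14]). Two leaves with a common neighbor form a *cherry*.

Maculan, Michelon and Xavier [16] modeled the ESTP as a nonconvex mixed-integer nonlinear program (MINLP), known as MMX. Further MINLP models appear in [12,19], and [11] treats the isomorphic solutions that slow down branch-and-bound. D'Ambrosio, Fampa, Lee and Vigerske [9] smoothed the norms in MMX, explained the integrality of its constraints by bipartite $b$-matching, and added geometric cuts. They left intact the graph of candidate edges, in which every Steiner vertex is joined to every other vertex. We ask how much of that graph is needed.

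This turns out to be a question about universal graphs. For unlabeled trees of bounded degree, linearly many edges suffice [6]. Counting also gives the right order for graphs of bounded degree [3], and for bounded-degree graphs with an integer bound on their density [5]. These results do not prescribe where any vertex goes, whereas our terminals cannot move.

The closest work that we know is in phylogenetics. Bordewich and Semple [7] built a network of size $O(p\log p)$ containing a subdivision of every leaf-labeled rooted binary tree. It has order $p\log p$ internal vertices, and here each of them would be a further vector of $n$ continuous variables. We know of no earlier study of the problem with $p-2$, or $O(p)$, internal vertices.

Throughout, the graph is independent of the terminal coordinates, and $n\ge2$. In §2 we let the formulation select any spanning tree of the graph. In §3 we show that $\Theta(p^{3/2}\sqrt{\log p})$ edges are then necessary and sufficient with $p-2$ Steiner vertices. In contrast, the cycle-elimination constraints of MMX force $\Omega(p^2)$ edges. In §4 we find the exponent of the trade-off between edges and additional Steiner vertices, apart from its jump points. Proofs are in the appendix.

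## 2 A spanning-tree MINLP formulation

Let $P:=\{1,\dots,p\}$, with $p\ge4$, and let $S:=\{p+1,\dots,p+s\}$. For a connected graph $G=(P\cup S,E)$, consider

$$z_G(a):=\min\ \sum_{[i,j]\in E}\|x^i-x^j\|\,y_{ij},\tag{1}$$

where $x^i=a^i$ for $i\in P$, $x^i\in\mathbb R^n$ for $i\in S$, and $y$ is the incidence vector of a spanning tree of $G$.

In MMX, $s=p-2$ and $E$ consists of all pairs that meet $S$. We call this graph $G_{\rm MMX}$. Writing $y_{ij}=y_{ji}$, the 0/1 vector $y$ of MMX must satisfy

$$\sum_{j\in S}y_{ij}=1,\quad i\in P,\tag{2}$$

$$\sum_{i\ne j}y_{ij}=3,\quad j\in S,\tag{3}$$

$$\sum_{k\in S,\,k<j}y_{kj}=1,\quad j\in S\setminus\{p+1\}.\tag{4}$$

Every such $y$ describes a spanning tree. Allowing all spanning trees retains two features of MMX emphasized in [9, Thm. 4 and Cor. 6]. The feasible vectors $y$ are the extreme points of a well-understood polytope [10], and for fixed $x$ a best $y$ can be found in polynomial time.

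We always have $z_G(a)\ge\operatorname{smt}(a)$. We call $G$ *exact in $\mathbb R^n$* if equality holds for all $a^1,\dots,a^p\in\mathbb R^n$. A graph *displays* a full Steiner topology $T$ if it contains a subdivision of $T$ in which leaf $i$ is vertex $i$, for all $i\in P$.

**Prop. 1.** *For $n\ge2$, $G$ is exact in $\mathbb R^n$ if and only if it displays every full Steiner topology.*

So exactness is the same property in all dimensions $n\ge 2$. For $s\ge p-2$, let

$$m(p,s):=\text{the least number of edges of an exact graph with } s \text{ Steiner vertices}.$$

Logarithms are natural unless a base is shown, and asymptotic statements refer to $p\to\infty$.

## 3 Removing edges

### 3.1 Keeping the constraints of MMX

The simplest idea is to delete variables from MMX and change nothing else. This saves at most a constant factor.

**Prop. 2.** *Let $n\ge2$. Suppose that MMX, with some of its $y$-variables fixed at 0, still has optimal value $\operatorname{smt}(a)$ for all $a$. Then at least $p^2/(2\mathrm e)$ of its $y$-variables remain.*

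The obstacle is (4), as Cor. 5 will show.

### 3.2 Counting

A sparse graph has few spanning trees. This gives a bound that applies even to approximate formulations and collinear terminals.

**Prop. 3.** *Let $\alpha\ge1$. If $z_G(a)\le\alpha\operatorname{smt}(a)$ for all collinear $a$, then*

$$|E|\ \ge\ \frac{p+s}{2}\left(\frac{p}{6\mathrm e^2\alpha}\right)^{p/(p+s)}.$$

For $s=p-2$ and fixed $\alpha$, this is $\Omega(p^{3/2})$.

### 3.3 The optimal order

Our main result is that a subquadratic exact graph exists, and that the counting bound cannot be attained.

**Thm. 4.** *Fix $0<\varepsilon<1/2$. Uniformly for $p-2\le s\le(3/2-\varepsilon)p$,*

$$m(p,s)=\Theta\big(p^{3/2}\sqrt{\log p}\,\big).$$

**Cor. 5.** *$G_{\rm MMX}$ has a spanning subgraph $G$ with $O(p^{3/2}\sqrt{\log p})$ edges that is exact in every $\mathbb R^n$, even if (2) and (3) are imposed. For this $G$, problem (1) can be written with the $x$-variables of MMX and $O(p^{3/2}\sqrt{\log p})$ other variables and linear constraints.*

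The logarithm comes from cherries. If typical pairs of terminals have much fewer than $\log p$ common neighbors, we can pair up almost all terminals so that their common neighbors lie in one small set. The resulting cherries then compete for too few Steiner vertices.

For the upper bound, the difficulty is that no Steiner vertex is spare. We first work in a larger graph and then compress it.

**Lem. 6.** *For every integer $K\ge1$ there is a constant $D$ with the following property. Let $H$ be a graph on $P\cup Z$, and let $Y\subseteq Z$, with $|Z|\le Ks$ and $s\le K|Y|$. Suppose that $H$ displays each full Steiner topology $T$ using a set $Z_T$ of nonterminal vertices with $|Z_T\cup Y|\le s$. Then $m(p,s)\le D|E(H)|+s$.*

Compressing a universal graph through a bounded-degree bipartite graph is an idea from [4]. Obtaining a perfect matching with the help of a fixed set $Y$ is in the spirit of Montgomery's robustly matchable graphs [17].

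When $s=p-2$, Lem. 6 requires every topology to cover all of $Y$. This is the main step.

**Lem. 7.** *For large $p$, there are a graph $H$ on $P\cup Z$ and a set $Y\subseteq Z$ such that:*

1. *$|Z|\le37p$ and $|Y|\ge p/300$;*
2. *$H$ has $O(p^{3/2}\sqrt{\log p})$ edges, none of them between terminals;*
3. *$H$ displays every full Steiner topology without subdividing any edge, in a way that uses every vertex of $Y$.*

The embedding is greedy. A node that cannot be placed in one block of $H$ moves on to a smaller and denser block. Fall-back blocks were used for on-line matching in [18], and in a random universal graph in [1]. Here we also place certain nodes so that their parents can cover what remains of $Y$.

## 4 Adding Steiner vertices

A Steiner vertex of degree 2 does not shorten a tree, but it lets a path stand in for a missing edge. By Thm. 4, up to $(1/2-\varepsilon)p$ extra vertices save at most a constant factor. Beyond $p/2$ extra vertices, the savings come in jumps. Let

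$$\Lambda:=\{2-1/k:\ k=1,2,3,\dots\}\ \cup\ [2,+\infty).$$

For $\sigma\ge1$, let $\sigma^*$ be the largest element of $\Lambda$ not exceeding $\sigma$.

**Thm. 8.** *Fix $\sigma\ge1$ and let $s=\lfloor\sigma p\rfloor$. Then:*

1. *$m(p,s)=\Omega\big(p^{1+1/(1+\sigma^*)}\big)$;*
2. *$m(p,s)=O\big(p^{1+1/(1+\tau)}\log p\big)$ for each fixed $\tau\in\Lambda$ with $\tau<\sigma$;*
3. *$m(p,s)=p^{1+1/(1+\sigma^*)+o(1)}$, provided that $\sigma\notin\{3/2,5/3,7/4,\dots\}$.*

| $\sigma$ | $[1,\frac32)$ | $(\frac32,\frac53)$ | $(\frac53,\frac74)$ | $(\frac74,\frac95)$ | $\cdots$ | $[2,+\infty)$ |
|---|---|---|---|---|---|---|
| exponent | $\frac32$ | $\frac75$ | $\frac{11}8$ | $\frac{15}{11}$ | $\cdots$ | $\frac{\sigma+2}{\sigma+1}$ |

Table 1: The exponent of $p$ in $m(p,\lfloor\sigma p\rfloor)$

Thus Prop. 3 gives the right exponent for $\sigma\ge2$, but not in the interior of any step. The $k$-th step is caused by pendant subtrees with $k+1$ leaves. Below the stated density, almost all of them can be forced to use $k$ extra vertices each. The upper bound rests on the following lemma, which is where the set $\Lambda$ enters.

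**Lem. 9.** *Let $\tau\in\Lambda$, and let $R$ be a rooted tree with $\ell\ge2$ leaves in which every other node has two children. Then $R$ has a subdivision $R'$, with at most $(\tau-1)\ell$ new vertices, such that every connected subgraph of $R'$ containing $j$ leaves of $R$ has at least $(1+\tau)(j-1)$ edges.*

## 5 Conclusions

Once (4) is replaced by the requirement that $y$ be a spanning tree, all but a fraction $O(\sqrt{\log p/p})$ of the nonconvex terms of MMX can be deleted in advance, and this order is best possible. With linearly many extra Steiner vertices, the exponent follows Table 1. We have not determined the exponent at the jump points themselves.

Our graphs are random and the constants are large, so we make no claim about solver performance. The lower bounds concern graphs fixed in advance. They do not limit reductions that use the coordinates, such as the combinatorial cuts of [9].

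## Appendix: Proofs

<u>Proof of Prop. 1</u>:

*Proof.* Suppose that $G$ displays every topology. Write an SMT as a drawing of a full Steiner topology $T$, and take a subdivision of $T$ in $G$. Place its branch vertices as in the SMT, and place the subdividing vertices of each edge at one end of that edge. Extend the subdivision to a spanning tree one vertex at a time, giving each new vertex the position of its neighbor. The length is $\operatorname{smt}(a)$.

Conversely, suppose that $G$ is exact, and fix $T$. By [8, Prop. 6], there are distinct terminals in the plane whose SMT is unique and is a nondegenerate tree with topology $T$. Take an optimal solution of (1) for them, with spanning tree $F$, and project it onto their plane.

Repeatedly contract edges of length zero, delete Steiner leaves, and suppress Steiner vertices of degree 2. No step increases the length or merges two terminals. The result is an SMT, so it has topology $T$. Hence $T$ arises from $F$ by contracting disjoint subtrees.

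In a subtree contracted to a Steiner node, keep the minimal subtree joining the ends of the three outgoing edges. In a subtree contracted to leaf $i$, keep the path from $i$ to the outgoing edge. This gives the required subdivision of $T$ inside $F$. □

<u>Proof of Prop. 2</u>:

*Proof.* The preceding argument shows that each topology is displayed by a feasible tree. There are only $p-2$ Steiner vertices, so no edge is subdivided.

Consider the $p!/8$ topologies whose Steiner nodes form a path. By (4), the indices increase along this path in both directions away from $p+1$. So the path is determined by an unordered split of the other $p-3$ indices, and there are $2^{p-4}$ possibilities. If $d_i$ variables remain at terminal $i$, then

$$2^{p-4}\prod_{i\in P} d_i\ \ge\ p!/8 .$$

Thus $\prod d_i\ge(p/2\mathrm e)^p$, and the arithmetic-geometric mean inequality gives $\sum d_i\ge p^2/(2\mathrm e)$. □

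<u>Proof of Prop. 3</u>:

*Proof.* For a permutation $\pi$ of $P$, put terminal $i$ at the point $\pi(i)$ of a line. The SMT has length $p-1$.

Fix a spanning tree $F$, and list the terminals $i_1,\dots,i_p$ in the order of a depth-first traversal of $F$. If $F$ has a drawing of length at most $\alpha p$ for $\pi$, then $\sum_l|\pi(i_{l+1})-\pi(i_l)|\le2\alpha p$. The signed differences determine $\pi$. So $F$ serves at most

$$2^p\binom{\lfloor2\alpha p\rfloor+p}{p}\le(6\mathrm e\alpha)^p$$

permutations, and $G$ has at least $(p/(6\mathrm e^2\alpha))^p$ spanning trees.

On the other hand, a spanning tree with a fixed root is determined by the parent of each other vertex. So the number of spanning trees is at most the product of the degrees, which is at most $(2|E|/(p+s))^{p+s}$. □

<u>Proof of Thm. 4</u>:

*Proof.* Lem. 7 and Lem. 6, with $K=300$, give the upper bound for $s=p-2$. For larger $s$, attach pendant vertices.

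For the lower bound, let $\gamma:=\varepsilon/3$ and $\theta:=\gamma^2/200$. Suppose that $p$ is large and that $G$ is exact with $M\le c\,p^{3/2}\sqrt{\log p}$ edges.

Call a Steiner vertex *heavy* if it has more than $\Delta:=M/(\gamma p)$ terminal neighbors. There are at most $\gamma p$ heavy vertices. For distinct terminals $u,v$, let $C(u,v)$ be the set of their common Steiner neighbors that are not heavy. Summing over ordered pairs, we have $\sum|C(u,v)|\le\Delta M$. Put

$$t:=\frac{4\Delta M}{(\gamma p)^2}\le4c^2\gamma^{-3}\log p,$$

and call a pair *thin* if $|C(u,v)|\le t$. At most $(\gamma p)^2/4$ ordered pairs are not thin. Choose $c=c(\varepsilon)>0$ so small that $\theta^{-t}\le p^{1/4}$. Then $t\Delta\theta^{-t}\le\gamma p$ for large $p$.

*Claim. Every $U\subseteq P$ with $\nu:=|U|\ge\gamma p$ contains $\mu\ge1$ disjoint pairs, for some $\mu$, whose sets $C(u,v)$ have a union of size less than $\gamma\mu$.*

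To prove this, put each Steiner vertex into a set $B$ independently with probability $\theta$. Let $\Gamma$ be the graph on $U$ whose edges are the thin pairs with $C(u,v)\subseteq B$. Give such an edge the weight $\theta^{-|C(u,v)|}$, and let $d(u)$ be the weighted degree of $u$. Each thin pair has expected weight 1, so

$$\mathbb E\sum_{u\in U}d(u)\ \ge\ \nu(\nu-1)-\nu^2/4\ \ge\ \nu^2/2 .$$

For a thin pair $u,v$, at most $t\Delta$ terminals $v'$ have $C(u,v')\cap C(u,v)\neq\emptyset$. Summing over those $v,v'\in U$ that form thin pairs with $u$, we get

$$\mathbb E\,d(u)^2=\sum_{v,v'}\theta^{-|C(u,v)\cap C(u,v')|}\le\nu^2+\nu\,t\Delta\theta^{-t}\le2\nu^2 .$$

Let $\mu$ be the size of a maximum matching of $\Gamma$. Its $2\mu$ vertices meet every edge of $\Gamma$, so Cauchy–Schwarz gives

$$\sum_u d(u)\le2\Big(2\mu\sum_ud(u)^2\Big)^{1/2}.$$

Taking expectations and using Cauchy–Schwarz again, we obtain $\nu^4/4\le16\nu^3\,\mathbb E\mu$. Thus $\mathbb E\mu\ge\nu/64$, and

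$$\mathbb E(\gamma\mu-|B|)\ge\gamma^2p/64-\theta s>0 .$$

Any outcome with $\gamma\mu>|B|$ proves the claim.

Apply the claim repeatedly to the unpaired terminals, until fewer than $\gamma p$ remain. We obtain at least $(1-\gamma)p/2$ disjoint pairs, whose sets $C(u,v)$ lie in a set $B^*$ of size at most $\gamma p/2$.

Take a topology in which all these pairs are cherries, and a subdivision of it in $G$. If neither edge of one of these cherries is subdivided, then its branch vertex is heavy or lies in $B^*$. This happens for at most $3\gamma p/2$ of them. Each of the others uses its own subdividing vertex. Therefore

$$s\ \ge\ p-2+\frac{(1-\gamma)p}2-\frac{3\gamma p}2=\Big(\frac32-2\gamma\Big)p-2>\Big(\frac32-\varepsilon\Big)p,$$

a contradiction. □

<u>Proof of Cor. 5</u>:

*Proof.* Take an exact graph attaining $m(p,p-2)$. It displays each topology as a spanning tree without subdivisions. Such a tree satisfies (2) and (3) and uses no edge between terminals, so any such edges can be deleted.

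To express that a 0/1 vector $y$ is a spanning tree, require $\sum y_{ij}=2p-3$. Require also a flow $f$, with $|f_{ij}|\le(2p-3)y_{ij}$, that delivers one unit from vertex 1 to every other vertex. □

<u>Proof of Lem. 6</u>:

*Proof.* There are absolute constants $d$ and $\eta>0$ such that every finite set $S$ carries a graph of maximum degree at most $d$ in which each $U\subseteq S$ with $|U|\le|S|/2$ has at least $\eta|U|$ neighbors outside $U$. For large $|S|$ see [2]; for bounded $|S|$ a path will do.

Fix such an expander on $S$, and choose an integer $r$ with $(1+\eta)^r\ge K$. Let $B(U)$ be the set of vertices within distance $r$ of $U$. Then

$$|B(U)|\le s/2\quad\Longrightarrow\quad|B(U)|\ge K|U|.\tag{5}$$

Choose maps $\pi:Z\to S$ and $\psi:S\to Y$ whose fibers have size at most $K$. For $z\in Z$, let $Q(z)$ consist of the vertices within distance $2r$ of $\{\pi(z)\}\cup\psi^{-1}(z)$. Its size is bounded in terms of $K$. For $i\in P$, let $Q(i):=\{i\}$.

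Define $G$ on $P\cup S$ as follows. For each edge $zz'$ of $H$, join each vertex of $Q(z)$ to each different vertex of $Q(z')$. Then add a path through $S$. This gives at most $D|E(H)|+s$ edges, with $D$ depending only on $K$.

It suffices to find distinct representatives for the sets $Q(z)$, $z\in Z_T\cup Y$, because they carry the subdivision of $T$ from $H$ into $G$. We check Hall's condition. Let $X\subseteq Z_T\cup Y$, let $Q(X):=\bigcup_{z\in X}Q(z)$, and let $U:=S\setminus Q(X)$. The sets $B(\pi(X))$ and $B(U)$ are disjoint, so one of them has size at most $s/2$.

If $|B(\pi(X))|\le s/2$, then (5) gives $|Q(X)|\ge K|\pi(X)|\ge|X|$.

If $|B(U)|\le s/2$, then (5) shows that $\psi(B(U))\subseteq Y$ has at least $|U|$ elements. For each such element $z$, the set $Q(z)$ meets $U$, so $z\notin X$. Hence

$$|X|\le|Z_T\cup Y|-|U|\le s-|U|=|Q(X)|.$$

So $G$ displays every topology. It is also connected, and Prop. 1 applies. □

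<u>Proof of Lem. 7</u>:

*Proof.* **The graph.** Put

$$g:=\big\lceil\sqrt{p/\log p}\,\big\rceil,\qquad t:=\lfloor p/g\rfloor,\qquad b:=\lfloor t/200\rfloor,\qquad k_j:=2^jg,$$

and let $h$ be least with $k_h\ge p$. For large $p$ we have $b>2g$ and $g\ge16\log p$.

Partition $P$ into *rows* $P_1,\dots,P_g$, each of size at least $t$. Let $Z$ be the disjoint union of sets $Y_1,\dots,Y_g$ of size $b$ and *levels* $A_0,\dots,A_h$, with $|A_j|=9k_j$. Let $Y:=\bigcup Y_r$. Since $\sum k_j<4p$ and $gb\sim p/200$, item 1 holds.

The graph $H$ is the union of three families of edges. All random choices are independent.

- Every terminal of $P_r$ is joined to all of $Y_r$.
- Consider a pair with at least one end in a level, and let $j$ be the least level that it meets. It is a *red* edge with probability $q_j$, where $q_0:=1$ and $q_j:=4\sqrt{(\log p)/k_j}$ for $j\ge1$.
- For $j\ge1$, each pair between $A_j$ and $Y$ is a *blue* edge with probability $\min\{1,20/2^j\}$.

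The $q_j$ are nonincreasing, and each vertex of $A_0$ is adjacent to all other vertices. The expected number of edges is

$$pb+O\Big(pg+p\sum_{j}\sqrt{k_j\log p}\Big)+O(hpg)=O\big(p^{3/2}\sqrt{\log p}\big).$$

**Two properties.** We show that, with probability $1-o(1)$, the following hold for all $1\le j\le h$, where $k:=k_j$.

(a) Take sets $W_r\subseteq Y_r$, each of size 0 or $2^j$. Take $k$ disjoint pairs of vertices, each either untagged or tagged with a row $r$ having $W_r\neq\emptyset$. Take a set $F\subseteq A_j$ of size $k$ that avoids the pairs. Then for one of the pairs, some vertex of $F$ is adjacent to both its members and, if it has a tag $r$, to a vertex of $W_r$.

(b) For any $k$ disjoint pairs in $A_0\cup\dots\cup A_j$ and any $W\subseteq Y$ of size $k$, one of the pairs has a common neighbor in $W$.

Expose the blue edges first. For a fixed $2^j$-subset of $Y$, each vertex of $A_j$ lacks a blue neighbor in it with probability at most $\mathrm e^{-20}$. There are at most $p^{2^j}\le\mathrm e^k$ such subsets. So the probability that one of them is missed by at least $k/2$ vertices of $A_j$ is at most

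$$\mathrm e^k\,2^{9k}\,\mathrm e^{-10k}\le\mathrm e^{-2k}.$$

Assume that this does not happen, and fix the data in (a). At least $k^2/2$ combinations of a pair and a vertex of $F$ meet the tag requirement. Each succeeds if two red edges are present, and all of these edges are distinct. So all combinations fail with probability at most $\exp(-q_j^2k^2/2)=p^{-8k}$. Since $|\bigcup W_r|\le k$, there are at most $(38p)^{5k}$ choices of the data.

Similarly, each of the at most $(38p)^{3k}$ choices in (b) fails with probability at most $p^{-16k}$. The union bounds sum to $o(1)$ over $j$. Fix a graph $H$ satisfying (a) and (b), with at most twice the expected number of edges. It satisfies item 2.

**Choosing the nodes that will cover $Y$.** Let $T$ be a full Steiner topology, and let $\rho$ be the neighbor of leaf $p$. Delete leaf $p$ and root the tree at $\rho$, so that every Steiner node has two children.

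A Steiner node other than $\rho$ is a *fork* if neither child is a terminal, and a *link* if exactly one child is a terminal. A link belongs to the row of that terminal. A row is *rich* if it has at least $t/2$ links, and *poor* otherwise. Let $z$ be the number of poor rows, and let $Y^-$ be the union of their sets $Y_r$.

Let $f$ be the number of forks. In a rooted binary tree, the nodes with two leaf children outnumber those with two nonleaf children by one. So at most $f+2$ nodes have two terminal children. Allowing for leaf $p$ and a child of $\rho$, at most $2f+6$ terminals are not children of links. Hence $2f+6\ge zt/2$. For large $p$, this gives $f\ge zt/5\ge24zb$. Also, each rich row has at least $6b$ links.

By Haxell's theorem [13], given disjoint sets of six vertices in a graph of maximum degree 3, we can choose one vertex from each so that no two are adjacent. We can therefore choose $b$ links from each rich row, together with $4zb$ forks, with no two chosen nodes adjacent in $T$.

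If $z\ge1$, let $J$ be least with $2k_J\ge zb$. Since $b>2g$, we have $J\ge1$ and $k_J<zb$. Thus $J\le h$ and $\sum_{j=0}^J2k_j<4zb$. Retain exactly $\sum_{j=0}^J2k_j$ of the chosen forks.

The chosen links and the retained forks are *carriers*, and their Steiner children are *helpers*. No helper is a carrier, and $\rho$ is neither. List the Steiner nodes in postorder, so that a link comes immediately after its Steiner child. In this order, divide the fork carriers into consecutive *batches* $J,J-1,\dots,0$, where batch $j$ has $2k_j$ members.

**The embedding.** Map each terminal to itself, and process the Steiner nodes in the listed order. A vertex of $Z$ is *free* if it has not been used.

To let a node *descend from level $j$*, inspect $A_j,A_{j-1},\dots$ in turn, and place the node on the first suitable vertex found. A vertex is suitable if it is free and adjacent to the images of both children. For the helper of a link carrier of row $r$, it must also have a free neighbor in $Y_r$. An inspected level without a suitable vertex records a *failure*. The rules are as follows.

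- The helper of a link carrier of row $r$ descends from level $\lfloor\log_2w\rfloor$, where $w$ is the current number of free vertices of $Y_r$. The carrier is then placed on a free vertex of $Y_r$ adjacent to the helper's image. This vertex is also adjacent to the carrier's terminal child.
- The helpers of a fork carrier of batch $j$ descend from level $j$.
- A fork carrier is placed on a free vertex of $Y^-$ adjacent to the images of both its helpers, if there is one. Otherwise it descends from level $h$.
- The root descends from level 0, which makes its image adjacent to terminal $p$. Every other node descends from level $h$.

In a rich row, $w$ takes the values $b,b-1,\dots,1$, and $b\le2^h$. So at most $2^jg=k_j$ helpers of links start at level $j$. At most $4k_j$ helpers of forks start there.

**Every node is placed.** Suppose that, so far, no level $i\ge1$ has recorded more than $k_i$ failures. Then a level $j<h$ has been inspected by at most

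$$k_j+4k_j+k_{j+1}+1\le8k_j$$

nodes, and level $h$ by at most $p\le k_h$ nodes. So each $A_j$ still has $k_j$ free vertices. In particular, level 0 does not fail.

Suppose now that some level $j\ge1$ is the first to reach $k_j$ failures. At that moment, let $F$ consist of $k_j$ free vertices of $A_j$. The images of the children of the failed nodes form $k_j$ disjoint pairs that avoid $F$. Tag a pair with $r$ if its node is the helper of a link carrier of row $r$.

For each tag $r$ that occurs, consider the last failure at level $j$ with that tag. The helper started at level $j$ or higher, so $Y_r$ then had at least $2^j$ free vertices. Let $W_r$ consist of $2^j$ of them. Let the other sets $W_r$ be empty.

The vertices of $F$ were free at every one of these failures, and those of $W_r$ were free at every failure tagged $r$. This contradicts (a). So no level $j\ge1$ reaches $k_j$ failures, and the embedding is completed.

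**All of $Y$ is used.** The link carriers fill $Y_r$ for each rich row $r$. If $z\ge1$, we claim that at most $2k_j$ vertices of $Y^-$ are free when the first carrier of batch $j$ is processed. This holds for $j=J$.

Suppose that it holds for some $j\ge1$, but that more than $k_j=2k_{j-1}$ vertices remain free after batch $j$. Then fewer than $k_j$ carriers of the batch were placed in $Y^-$, so at least $k_j$ were not. The images of their helpers form disjoint pairs in $A_0\cup\dots\cup A_j$. None of these pairs has a common neighbor among the vertices of $Y^-$ that are still free. This contradicts (b), and the claim follows by induction.

Finally, the helpers of batch 0 lie in $A_0$. Each of its $2k_0$ carriers therefore takes a free vertex of $Y^-$ as long as one exists. This proves item 3. □

<u>Proof of Thm. 8</u>:

*Proof.* Item 3 follows from Thm. 4 when $\sigma=1$. Otherwise it follows from items 1 and 2: take $\tau=\sigma^*$ if $\sigma<2$, and let $\tau\uparrow\sigma$ within $\Lambda$ if $\sigma\ge2$.

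**Item 1.** For $\sigma\ge2$, use Prop. 3. Otherwise $\sigma^*=2-1/k$ for some $k\ge1$, and $\sigma<1+k/(k+1)$. Choose $0<\gamma<1$ with

$$1+k\Big(\frac{1-\gamma}{k+1}-\gamma\Big)>\sigma.\tag{6}$$

Suppose that $G$ is exact with $M\le c\,p^{1+k/(3k-1)}$ edges. Call a vertex *heavy* if its degree exceeds $\Delta:=2M/(\gamma p)$. Then $\Delta\ge1$, and at most $\gamma p$ vertices are heavy.

Call a set of $k+1$ terminals *cheap* if it lies in a subtree of $G$ with at most $3k-1$ edges and no heavy vertex. Growing such subtrees edge by edge shows that the number of cheap sets is

$$O(p\,\Delta^{3k-1})=O(c^{3k-1}p^{k+1}),$$

with constants depending only on $k$ and $\gamma$. For small $c$ and large $p$, this is less than $\binom{\lceil\gamma p\rceil}{k+1}$. So we can greedily choose disjoint $(k+1)$-sets, none of them cheap, that cover all but at most $\gamma p$ terminals.

Take a topology in which each chosen set is the leaf set of a pendant rooted subtree. These subtrees are disjoint and have $2k$ edges each. In a subdivision in $G$, at most $\gamma p$ of them contain a heavy vertex. Each of the others has at least $3k$ edges, hence at least $k$ subdividing vertices. Thus

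$$s\ge p-2+k\Big(\frac{1-\gamma}{k+1}-\gamma\Big)p,$$

which contradicts (6) for large $p$. Since $k/(3k-1)=1/(1+\sigma^*)$, item 1 follows.

**Item 2: cutting the tree.** Put $\beta:=1/(1+\tau)$ and $\delta:=(\sigma-\tau)/3$. Fix an integer $L\ge2$ with $(\tau-1)/(L-1)\le\delta$.

Root a topology $T$ at $\rho$, as in the proof of Lem. 7. While the tree has at least $L$ leaves, take a lowest node with at least $L$ leaves below it. Cut off the subtree below this node as a *piece*, and regard the node as a leaf of what remains. If more than one node is left at the end, the remainder is the last piece.

Every piece has fewer than $2L$ leaves, and different pieces have disjoint leaf sets. A piece with $\ell$ leaves has $\ell-1$ other nodes, and these other nodes number $p-2$ in all. So there are at most $p/(L-1)+1$ pieces, with at most $p+p/(L-1)$ leaves in all.

Subdivide each piece by Lem. 9. The resulting subdivision of $T$ has at most $(\tau+\delta)p$ nonterminal vertices. From now on, a piece means a subdivided piece. Each has at most $C_0$ vertices, for a constant $C_0=C_0(\tau,L)$.

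**Item 2: the graph.** Let $k_j:=2^j$, and let $h$ be least with $k_h\ge p$. Let $H$ have vertex set $P\cup A_0\cup\dots\cup A_h$, with $|A_j|=4C_0k_j$. A pair whose least level is $j$ is an edge, independently, with probability

$$q_j:=\min\{1,\ Ck_j^{\beta-1}\log p\},$$

where $C$ is a large constant. Then $q_0=1$, and the expected number of edges is $O(p^{1+\beta}\log p)$.

We show that, with probability $1-o(1)$, the following holds for each $j$ with $q:=q_j<1$, where $k:=k_j$.

(c) Take any $k$ pieces, with all their leaves placed on distinct vertices of $H$. Take any set $F\subseteq A_j$ of size $k$ that avoids those vertices. Then one of the pieces can be completed to a copy in $H$ with its other vertices in $F$.

Fix these data. Since $q<1$, we have $k>C\log p$, so $k\ge2C_0$ for large $p$. There are boundedly many shapes of pieces, so we may keep $\Omega(k)$ pieces of a single shape. Suppose that this shape has $v$ nonleaf vertices and $e$ edges. By monotonicity, we may assume that each pair meeting $F$ has probability exactly $q$.

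A *candidate* is one of these pieces together with an injection of its nonleaf vertices into $F$. The expected number of candidates present in $H$ is $\mu=\Theta(k^{v+1}q^e)$. Here and below, the implied constants do not depend on $C$.

Janson's inequality [15, Thm. 2.14] bounds the probability that no candidate is present by $\exp(-\mu^2/(2\bar\Delta))$. Here $\bar\Delta$ is the sum, over ordered pairs of candidates that share an edge (equal candidates included), of the probability that both are present.

Fix the first candidate and the forest $I$ formed by the shared edges. There are $O(1)$ choices of $I$. Suppose that $I$ has $e_I\ge1$ edges and $v_I$ vertices in $F$. A component of $I$ with $e'$ edges and $j'$ placed leaves has $e'+1-j'$ vertices in $F$. Its contribution to the product $k^{v_I}q^{e_I}$ is

$$k^{e'+1-j'}q^{e'}=(C\log p)^{e'}\,k^{\beta e'-(j'-1)}.$$

By Lem. 9, this is at least $C\log p$. If $j'=0$, it is at least $Ck\log p$. There are two cases.

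- If $I$ contains a placed leaf, both candidates belong to the same piece. There are then $O(k^{v-v_I})$ second candidates, and $k^{v_I}q^{e_I}\ge C\log p$.
- Otherwise there are $O(k^{v+1-v_I})$ second candidates, and $k^{v_I}q^{e_I}\ge Ck\log p$.

Both candidates are present with probability $q^{2e-e_I}$. Summing over both cases gives $\bar\Delta=O(\mu^2/(Ck\log p))$. So the fixed data violate (c) with probability at most $p^{-\Omega(Ck)}$. There are only $p^{O(k)}$ choices of shapes, placements and $F$. For large $C$, a union bound proves (c). Fix such an $H$ with $O(p^{1+\beta}\log p)$ edges.

**Item 2: the embedding.** Process the pieces in the order in which they were cut, so that the leaves of each piece are already placed. Each piece tries $A_h,A_{h-1},\dots$ until it can be completed on free vertices of one level. The last piece, whose root is $\rho$, goes directly to $A_0$. This makes the image of $\rho$ adjacent to terminal $p$.

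As long as no level $i$ has recorded more than $k_i$ failures, level $j$ has been tried by at most $2k_j+1\le3k_j$ pieces. It therefore has at least $C_0k_j$ free vertices, and it does not fail if $q_j=1$. If some level $j$ with $q_j<1$ were the first to reach $k_j$ failures, then the failed pieces and $k_j$ of its free vertices would contradict (c). So the subdivision of $T$ is embedded.

Finally, add to $H$ a set $Y$ of $\lfloor\delta p\rfloor$ isolated vertices. For large $p$, we have $|Z_T\cup Y|\le(\tau+2\delta)p\le s$. Since $H$ has $O(p)$ vertices, Lem. 6 applies with a constant $K$, and item 2 follows. □

<u>Proof of Lem. 9</u>:

*Proof.* Put $\xi:=\tau-1$ and $\varphi:=\xi-\lfloor\xi\rfloor$. Because $\tau\in\Lambda$, either $\xi\ge1$ or $\xi=(k-1)/k$ for an integer $k\ge1$. In both cases,

$$\lfloor\xi l\rfloor\ge\xi l-\xi\quad\text{for every integer } l.\tag{7}$$

Let $\ell(v)$ be the number of leaves in the subtree rooted at $v$. Put $\lfloor\xi\rfloor$ new vertices on each edge that ends in a leaf. In addition, for each node $v$ with children $v'$ and $v''$, put

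$$\lfloor\varphi\ell(v)\rfloor-\lfloor\varphi\ell(v')\rfloor-\lfloor\varphi\ell(v'')\rfloor\in\{0,1\}$$

new vertices on the edge $vv'$.

By telescoping, exactly $\lfloor\xi\ell(v)\rfloor$ new vertices lie below each nonleaf node $v$. In particular, there are at most $\xi\ell$ in all. For a nonroot node $w$, the *branch* at $w$ consists of the edge above $w$ and everything below it. It contains at most $\xi\ell(w)+1$ new vertices.

The required inequality is trivial for $j\le1$. For $j\ge2$, it suffices to consider the minimal subtree joining the $j$ leaves. Let $v$ be their lowest common ancestor. This subtree is obtained from the subtree rooted at $v$ by removing maximal branches at nodes $w_1,\dots,w_r$, and $j=\ell(v)-\sum_i\ell(w_i)$.

The subtree has $j-1$ nodes of $R$ with two children and $r$ nodes of $R$ with one child. So it contains $2(j-1)+r$ edges of $R$. By (7), the number of new vertices on these edges is at least

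$$\xi\ell(v)-\xi-\sum_{i=1}^r\big(\xi\ell(w_i)+1\big)=\xi(j-1)-r .$$

Adding the two counts, the subtree has at least $(2+\xi)(j-1)=(1+\tau)(j-1)$ edges in $R'$. □
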